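# Provable Exploration for REINFORCE with Trajectory Feedback and Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

REINFORCE learns from a single score per episode, but its global guarantees typically take exploration for granted, through exploring starts or a non-degenerate Fisher matrix. Efroni, Merlis and Mannor (2021) conjectured that an exploration bonus gives it polynomial sample complexity. We prove this for arbitrary state spaces, assuming only that the effect of an action is linear in known features. The class contains all tabular and all linear MDPs. Each episode in a small group is rewarded for the information it adds to the rest of the group. With this bonus and a softmax policy of random temperature, the regularized objective is gradient dominated on the whole parameter space, with polynomial constants and no coverage assumption. Plain stochastic gradient ascent therefore reaches a near-optimal last iterate, without a critic, a model, a preconditioner or a policy cover. We also show that the usual count-based bonus, with polynomially decaying step sizes, can leave REINFORCE stuck for exponentially many episodes.

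## 1 Introduction

In many applications of Reinforcement Learning (RL), the agent is scored once per episode and never sees the rewards of individual steps. Efroni, Merlis and Mannor (2021) formalized this as *RL with trajectory feedback* and solved the tabular problem by estimating a model. They noted that REINFORCE (Williams, 1992) needs only this feedback, but can take exponential time when exploration is hard. They conjectured that an exploration bonus repairs it.

The question matters most in large state spaces, where policy gradient methods are actually used. There, a gradient computed from the current policy has two blind spots.

*(i) It carries no information on states that the policy does not reach. A bonus can draw the policy to them, but the policy forgets how to return once the bonus is spent. Provable methods therefore keep old policies or old data.*

*(ii) It carries almost no information on actions that the policy has written off. Under a log-linear policy, resolving a small gap between two actions can make a third exponentially unlikely. Provable methods therefore fit a critic or invert a Fisher matrix.*

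We show that both blind spots can be removed by changing the objective and the sampling temperature, while leaving the optimizer alone. To our knowledge, this is the first polynomial guarantee for a Euclidean, critic-free policy gradient method with function approximation that assumes no coverage.

Section 2 defines the setting. Section 3 introduces the bonus and shows that REINFORCE with it is stochastic gradient ascent on one fixed function. Section 4 contains the main result, a global gradient domination inequality for that function. Section 5.1 derives the sample complexity, and Section 5.2 shows that a count-based bonus fails. Table 1 summarizes the results. Our polynomial has a large degree, and we do not improve on the rates of regression-based methods.

| Result | Method | Setting | Assumes coverage | Episodes |
|---|---|---|---|---|
| Efroni et al. (2021) | model and regression | tabular | no | polynomial |
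| Agarwal et al. (2020) | critic, natural gradient, policy cover | linear MDP | no | polynomial |
| Zhang et al. (2021), Yuan et al. (2022) | REINFORCE, log barrier | tabular | yes | polynomial |
| **Theorem 5** | REINFORCE, group bonus | linear action effects | no | polynomial |
| **Theorem 6** | REINFORCE, count bonus | tabular | no | exponential (lower bound) |

*Table 1: Episodes needed to find a near-optimal policy.*

## 2 Notations and Definitions

We consider MDPs with horizon $H$, $A\ge2$ actions, and an arbitrary measurable state space split into layers $\mathcal S_h$, one per step. The mean reward is $r(s,a)\in[0,1]$, and $PW(s,a)=\mathbb E[W(s')\mid s,a]$. Both $r$ and $P$ are unknown. The initial state is drawn from a fixed distribution. The optimal value functions are $V_h^*$ and $Q_h^*$, and $V^*=\mathbb E[V_1^*(s_1)]$.

**Interaction Model.** The agent observes the states it visits. At the end of the episode it receives a score $\hat V\in[0,H]$. Given everything the agent has seen or drawn, the score has mean $\sum_h r(s_h,a_h)$.

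**Linear Action Effects.** The agent knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. For a function $f$ of the action, let $\operatorname{osc}f=\max_af(a)-\min_af(a)$.

**Assumption 1.** *There are $R\ge1$ and $\zeta\ge0$ such that, for every $h$, $M\ge1$ and $W:\mathcal S_{h+1}\to[-M,M]$, some $w$ with $\|w\|\le RM$ satisfies*
$$\operatorname{osc}\big(r(s,\cdot)+PW(s,\cdot)-\langle w,\phi(s,\cdot)\rangle\big)\le\zeta M\qquad\text{for all }s\in\mathcal S_h.$$

Tabular MDPs and linear MDPs (Jin et al., 2020), under the usual normalization, satisfy this with $R=2\sqrt d$ and $\zeta=0$. The class is larger than these. It allows
$$r(s,a)=r_0(s)+\langle\phi(s,a),w_0\rangle,\qquad P(\cdot\mid s,a)=P_0(\cdot\mid s)+\langle\phi(s,a),m(\cdot)\rangle,$$
with arbitrary $r_0$ and $P_0$. The transition kernel may then have infinite rank, and no value function need be linear.

**Reference Policy.** Fix a policy $\rho$ with $\rho(a\mid s)\ge1/(2A)$, and put $\ell=\log(2A)$. Let $C(s)$ be the covariance matrix of $\phi(s,a)$ under $a\sim\rho(\cdot\mid s)$. Let $\chi\ge1$ satisfy
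$$\big(\operatorname{osc}\langle v,\phi(s,\cdot)\rangle\big)^2\le\chi\,v^\top C(s)v\qquad\text{for all }s,v.\tag{1}$$

Such a policy always exists and depends only on the features of the current state. The uniform policy gives $\chi=2A$. Alternatively, the theorem of Kiefer and Wolfowitz (1960), applied to the vectors $(1,\phi(s,a))$, gives a distribution with mean $\bar\phi$ under which $\langle v,\phi(s,a)-\bar\phi\rangle^2\le d\operatorname{Var}\langle v,\phi\rangle$ for all $a,v$. Its even mixture with the uniform policy gives $\chi=8d$.

**Policy Class.** The parameter is $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^{dH}$. There is a cold temperature $\tau$ and a hot temperature $U>\tau$. At step $h$, the agent sets $T_h=U$ with probability $\tau/U$, and $T_h=\tau$ otherwise. It then draws $a_h$ from
$$\pi_{\theta,T_h}(a\mid s_h)\propto\rho(a\mid s_h)\exp\big(\langle\theta_h,\phi(s_h,a)\rangle/T_h\big).$$
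Note that $\mathbb E[T_h]\le2\tau$. The value of this policy is $V(\theta)$. The score function of an episode is $z=(z_1,\dots,z_H)$, and its Kullback–Leibler penalty is $p=\sum_hp_h$, where
$$z_h=\nabla_{\theta_h}\log\pi_{\theta,T_h}(a_h\mid s_h),\qquad p_h=T_h\log\frac{\pi_{\theta,T_h}(a_h\mid s_h)}{\rho(a_h\mid s_h)}.$$

**Notations.** Unmarked norms are Euclidean, and $\|x\|_N^2=x^\top Nx$. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors, including powers of $\ell$. All functions are assumed measurable.

## 3 From an Exploration Bonus to a Single Objective

We play $n$ independent episodes with the same $\theta$, and call them a *group*. The information in a collection of states is
$$\mathcal I(s^1,\dots,s^j)=\log\det\Big(I+\kappa\sum_{i\le j}C(s^i)\Big).$$
Let $\mathcal I_h=\mathcal I(s_h^1,\dots,s_h^n)$, and let $\Delta_h^i$ be the amount by which $\mathcal I_h$ drops when episode $i$ is left out. Episode $i$ receives the bonus $2H\sum_h\Delta_h^i$. With weight decay $\mu$, the REINFORCE estimate is
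$$\hat g=\frac1n\sum_{i=1}^n\Big(\hat V^i-p^i+2H\sum_h\Delta_h^i\Big)z^i-\mu\theta.\tag{2}$$
The corresponding objective is
$$F(\theta)=V(\theta)-\mathbb E_\theta[p]+\frac{2H}n\sum_h\mathbb E_\theta[\mathcal I_h]-\frac\mu2\|\theta\|^2.\tag{3}$$

**Parameters.** Fix an accuracy $\epsilon\in(0,1]$. Choose $\kappa$, $n$ and $\gamma_1,\gamma_n\ge1$ so that $\mathcal I\le\gamma_1$ on any single state, $\mathcal I\le\gamma_n$ on any $n$ states, and
$$B:=3RH^2\gamma_1,\qquad\kappa\ge\frac{18\chi B^2}\epsilon,\qquad n\ge\frac{8H^2\gamma_n}\epsilon.\tag{4}$$
Then set
$$\tau=\frac\epsilon{16H\ell},\qquad U=8B,\qquad\mu=\frac{\epsilon\tau}{3500\,\chi nB^4}.\tag{5}$$
The *default choice* is $\gamma_1=\gamma_n=20d\log(3\chi RHd/\epsilon)$, with $\kappa$ and $n$ as small as (4) allows. Appendix A checks that it is always valid.

**Proposition 1** (The Objective). *For every $\theta$, we have $\mathbb E_\theta[\hat g]=\nabla F(\theta)$ and $F(\theta)\le V(\theta)+\epsilon/4$. Moreover, $0\le\Delta_h^i\le\gamma_1$ and $\sum_i\Delta_h^i\le\mathcal I_h$.*

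The proof is in Appendix B.

**Relation to the Elliptical Bonus.** The quantity $\Delta_h^i$ is a logarithmically clipped elliptical bonus. Its Gram matrix comes from the current group only, so it measures what the *current policy* fails to cover. If the policy stops visiting a direction, the bonus for that direction returns. The bonus does not depend on the current action, so Assumption 1 keeps its effect on earlier actions linear.

## 4 Gradient Domination without Coverage

Fix $\theta$. The mean bonus for reaching $s\in\mathcal S_h$ is
$$b_h(s)=2H\,\mathbb E_\theta\big[\mathcal I(s,s_h^2,\dots,s_h^n)-\mathcal I(s_h^2,\dots,s_h^n)\big].$$
Define the augmented values by $W_{H+1}=0$ and
$$Q_h=r+PW_{h+1},\qquad W_h(s)=b_h(s)+\mathbb E_\theta[Q_h(s,a_h)-p_h\mid s_h=s].$$
Since $0\le b_h\le2H\gamma_1$ and $0\le\mathbb E[p_h\mid s_h]\le2\tau\ell\le1$, we have $|W_h|\le3H^2\gamma_1$. Assumption 1 therefore gives $w_h$ with
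$$\|w_h\|\le B,\qquad\operatorname{osc}\big(Q_h(s,\cdot)-\langle w_h,\phi(s,\cdot)\rangle\big)\le\zeta B.\tag{6}$$
We call $u_h=w_h-\theta_h$ the *residual*. Finally, let
$$N_h=\mathbb E_\theta\big[T_h^{-1}\operatorname{Cov}_{\pi_{\theta,T_h}(\cdot\mid s_h)}(\phi)\big],\qquad\Sigma_h=\mathbb E_\theta[C(s_h)].$$

The analysis has two ingredients. The first says that the gradient controls the residual on the states that the policy visits.

**Lemma 2** (Residual Bound). *If $\zeta\le\sqrt{\mu\tau}$, then*
$$\|u_h\|_{N_h+\mu I}\le2\sqrt\mu\,B+\|\nabla_{\theta_h}F(\theta)\|/\sqrt\mu.$$

The second says that the bonus pays for the residual everywhere else.

**Lemma 3** (The Bonus Covers the Residual). *For every $u\in\mathbb R^d$ and every $s\in\mathcal S_h$, visited or not,*
$$\min\{H,\operatorname{osc}\langle u,\phi(s,\cdot)\rangle\}\le b_h(s)+\frac\chi{4H}\Big(\frac{\|u\|^2}\kappa+n\,u^\top\Sigma_hu\Big).$$

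Together they give the main result. Full proofs are in Appendix C.

**Theorem 4** (Global Gradient Domination). *Suppose Assumption 1 holds with $\zeta\le\sqrt{\mu\tau}$, and let $c=\mu^2B^2/(4H)$. Then for every $\theta\in\mathbb R^{dH}$,*
$$V^*-F(\theta)\le\frac\epsilon2+\frac{\|\nabla F(\theta)\|^2}c.$$
*Moreover, $V^*-V(\theta)\le\frac{3\epsilon}4$ whenever $\|\nabla F(\theta)\|\le\mu B$.*

*Proof sketch.* If the gradient is small, Lemma 2 bounds $\|\theta_h\|$. The hot softmax is then within a constant factor of $\rho$, so $N_h$ dominates a multiple of $\Sigma_h$. By Lemma 3, the bonus at every state covers the loss caused by the residual there, up to $\mathcal O(\epsilon/H)$. Backward induction shows that $W_h$ is nearly optimistic. The policy itself collects only $\mathcal O(\epsilon)$ bonus, so its true value is near-optimal. ∎

Under the default choice, $1/c$ is polynomial in $d,H,R,\chi,\ell$ and $1/\epsilon$. It involves no number of states, distribution mismatch coefficient or smallest eigenvalue.

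**Why Two Temperatures.** With one small temperature $\tau$, gradient domination fails already in a bandit, where the bonus is constant. Take $\rho$ uniform, features $(0,0)$, $(-\sqrt\tau,0)$ and $(-\frac12,\frac12)$, rewards $\frac12+\langle(\frac12,1),\phi\rangle$, and any $\mu\in[0,1]$. The third action is optimal.

Consider $\theta=(x,0)$ with $\sqrt\tau\le x\le\frac14$. The third action has probability at most $e^{-1/(2\sqrt\tau)}$. Up to an error $e^{-\Omega(1/\sqrt\tau)}$, the gradient is $(\pi_1\pi_2(\frac12-x)-\mu x,\,0)$. Its first coordinate is positive at $x=\sqrt\tau$ and at most $e^{-\Omega(1/\sqrt\tau)}$ at $x=\frac14$. So some point of the segment has an exponentially small gradient, while its suboptimality is at least $\frac14-o(1)$.

## 5 REINFORCE for RL with Trajectory Feedback

### 5.1 REINFORCE with the Group Bonus

> **Algorithm 1: REINFORCE with the Group Bonus**
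>
> **Require:** the parameters (4) and (5), and a step size $\eta$.
>
> **Initialize:** $\theta^{(0)}=0$.
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Play $n$ episodes with $\theta^{(t)}$ and observe their scores.
> 2. Compute the gains $\Delta_h^i$ and the estimate $\hat g$ of (2).
> 3. Update $\theta^{(t+1)}=\theta^{(t)}+\eta\hat g$.

Only the $dH$ numbers in $\theta$ are carried from one group to the next. Given $\rho$, an episode costs $\mathcal O(H(Ad^2+d^3))$ operations.

**Theorem 5** (REINFORCE Performance Guarantee). *Suppose Assumption 1 holds with $\zeta\le\sqrt{\mu\tau}$. Let*
$$L=\frac{6H^2\gamma_n}{\tau^2},\qquad\sigma^2=\frac{8\epsilon B\ell}{\tau^2},\qquad\eta=\frac{\epsilon c}{8L\sigma^2},\qquad t_0=\Big\lceil\frac2{\eta c}\log\frac{8H}\epsilon\Big\rceil.$$
*Then Algorithm 1 satisfies*
$$\mathbb E\big[V^*-V(\theta^{(t)})\big]\le\epsilon\qquad\text{for every }t\ge t_0.$$
*For $n=\lceil8H^2\gamma_n/\epsilon\rceil$, the first $t_0$ updates use $\tilde{\mathcal O}(\chi^4H^{22}B^{13}\gamma_n^6\,\epsilon^{-17})$ episodes.*

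The proof, in Appendix D, combines Theorem 4 with bounds on smoothness and variance. The theorem has three immediate consequences.

- In every linear MDP, the default choice with $\chi=8d$ needs a number of episodes polynomial in $d$, $H$, $\log A$ and $1/\epsilon$.
- For $\zeta=0$, the expected regret over $K$ episodes is at most $Hnt_0+\epsilon K$. Tuning $\epsilon$ makes this $\tilde{\mathcal O}(K^{17/18})$, up to polynomial factors in the other parameters.
- The dimension enters only through $R$, $\chi$, $\gamma_1$ and $\gamma_n$. The bound therefore applies to very high-dimensional features of small information gain.

### 5.2 REINFORCE with a Count-Based Bonus

It is natural to try the bonus that Efroni et al. (2021) use in their model-based algorithm. It shrinks with the total number of visits, so it can be spent before a slowly moving policy responds.

Consider tabular softmax REINFORCE with one logit per step, state and action, started at zero. After episode $k$ it adds
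$$\eta_k\Big(\hat V_k+\sum_hb_k(s_h,a_h)\Big)z_k$$
to the logits, where $z_k$ is the score function. We also allow a regularization step that multiplies the old logit difference at each state by a factor in $[0,1]$. With two actions, this covers weight decay and the log barrier, provided that step size times weight is at most one. Step sizes, bonuses and factors may depend on the past. Let $n_{k-1}(s,a)$ count the visits before episode $k$.

**Theorem 6** (Count-Based Bonuses Fail). *Let $\nu\in(0,1]$, $D\ge1$, and let $H\ge10$ be even. There are an MDP with $H/2+2$ states and two actions, and a number $\epsilon_0\ge\frac1{16}(2048D^4H^5)^{-1/\nu}$, with the following property. If*
$$0\le\eta_k\le Dk^{-\nu}\qquad\text{and}\qquad0\le b_k(s,a)\le D\sqrt{\frac{\log(2k)}{n_{k-1}(s,a)\vee1}},$$
*then with probability at least $1/2$, the policy of every episode $k\le\frac18(3/2)^{H/2-1}$ has suboptimality at least $\epsilon_0$.*

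The proof is in Appendix E. For fixed $\nu$ and any $D$ polynomial in $H$, an inverse-polynomial accuracy takes exponentially many episodes. The theorem does not cover a scale $D$ that grows with the target accuracy.

## 6 Discussion and Conclusions

We showed that a reward-free bonus makes a policy gradient objective globally gradient dominated in a class containing all linear MDPs. This confirms the conjecture of Efroni et al. (2021) well beyond its tabular setting. Our version of REINFORCE uses minibatches, a KL penalty, weight decay and two temperatures. We also assume i.i.d. initial states, whereas they allow arbitrary ones.

Earlier global analyses of plain policy gradient assume an exploratory initial distribution or pay for distribution mismatch (Agarwal et al., 2021; Bhandari and Russo, 2024; Zhang et al., 2021). Without such coverage, gradients can be exponentially small (Agarwal et al., 2021). Even with it, unregularized softmax ascent can take exponential time (Li et al., 2023). Yuan et al. (2022) derive sample complexities by assuming weak gradient domination or Fisher non-degeneracy. Cesani et al. (2026) enforce non-degeneracy in bandits with a log barrier. Chen et al. (2026) study entropy-regularized softmax gradients beyond the tabular case, without an exploration bonus.

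The closest work on exploration is PC-PG (Agarwal et al., 2020), which combines elliptical bonuses with a policy cover, a fitted critic and natural gradient steps. Later policy optimization methods for linear MDPs have much better rates than ours, but still estimate values or losses from Gram matrices (Lin et al., 2026; Levy et al., 2026). Under trajectory feedback, $\sqrt K$ regret is known for tabular MDPs (Zhang et al., 2025) and linear MDPs (Cassel et al., 2024; Liu et al., 2026), by algorithms other than REINFORCE.

Several of our ingredients are borrowed:

- The optimism induction follows R-max and UCBVI (Brafman and Tennenholtz, 2002; Azar et al., 2017).
- The determinant potential comes from linear bandits (Abbasi-Yadkori et al., 2011).
- Exploring by optimizing a functional of the occupancy appears in Hazan et al. (2019).
- Leave-one-out credit is a difference reward (Wolpert and Tumer, 2001). Elliptical bonuses within a group were used empirically by Tuyls et al. (2025).
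- Assumption 1 is a sequential analogue of semiparametric bandits (Krishnamurthy et al., 2018).
- The final recursion is the usual Polyak–Łojasiewicz argument (Karimi et al., 2016).

The new step is to make the bonus pay for *optimization* error, at every parameter value, while keeping the update an exact stochastic gradient.

We did not optimize the exponent $17$, and the best rate for a Euclidean method in this class remains open. So does the case where the features are trained together with the policy.

## Appendix A: The Parameters

Since $\operatorname{tr}C(s)\le1$, the AM–GM inequality gives $\mathcal I\le d\log(1+\kappa n/d)$ on up to $n$ states. Put $Z=\log(3\chi RHd/\epsilon)\ge1$ and $\iota=20Z$. Under the default choice,
$$\kappa=162\chi R^2H^4d^2\iota^2/\epsilon,\qquad n\le9H^2d\iota/\epsilon.$$
Hence
$$\log(1+\kappa n/d)\le\log1459+3\log\iota+6(Z-\log3)\le10+9Z\le\iota,$$
so the default choice is valid.

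We will use the following direct consequences of (4), (5) and $\zeta\le\sqrt{\mu\tau}$:
$$2\tau\ell H=\frac\epsilon8,\qquad\zeta BH\le\frac\epsilon{16},\qquad8\mu HB^2\le\frac\epsilon{16},\qquad9\mu B^2\le1.\tag{7}$$

## Appendix B: Proof of Proposition 1

For $X\succ0$ and $Y\succeq0$,
$$\log\det(X+Y)-\log\det X=\int_0^1\operatorname{tr}\big((X+tY)^{-1}Y\big)\,dt.$$
This is nonnegative and nonincreasing in $X$. Thus $0\le\Delta_h^i\le\mathcal I(s_h^i)\le\gamma_1$, and
$$\Delta_h^i\le\mathcal I(s_h^1,\dots,s_h^i)-\mathcal I(s_h^1,\dots,s_h^{i-1}).$$
Summing over $i$ gives $\sum_i\Delta_h^i\le\mathcal I_h$.

Since $\mathbb E_\theta[p]\ge0$, we have $F\le V+2H^2\gamma_n/n\le V+\epsilon/4$.

Include the temperatures in the trajectory. Its density with respect to the law at $\theta=0$ is smooth in $\theta$, and its derivatives are locally bounded uniformly over trajectories. We may therefore differentiate under the expectation. Given the past, $s_h$ and $T_h$, the vector $z_h$ has mean zero. Consequently,
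$$\nabla V=\mathbb E[\hat Vz],\qquad\nabla\mathbb E[p]=\mathbb E[pz]+\mathbb E[(T_hz_h)_h]=\mathbb E[pz].$$
Finally, $\nabla\mathbb E[\mathcal I_h]=\sum_i\mathbb E[\mathcal I_hz^i]=\sum_i\mathbb E[\Delta_h^iz^i]$, because $\mathcal I_h-\Delta_h^i$ is independent of episode $i$. These identities give $\mathbb E[\hat g]=\nabla F$. ∎

## Appendix C: Gradient Domination

Write $g=\nabla F(\theta)$ and $g_h=\nabla_{\theta_h}F(\theta)$.

### C.1 Proof of Lemma 2

Apply Proposition 1 and average the bonus of each episode over the other episodes. This gives
$$g_h+\mu\theta_h=\mathbb E\Big[z_h\sum_j\big(r(s_j,a_j)+b_j(s_j)-p_j\big)\Big]=\mathbb E\big[z_h\big(Q_h(s_h,a_h)-p_h\big)\big].$$
In the second equality, the terms determined before $a_h$ is drawn vanish, and the later terms are replaced by their conditional mean.

Given $s_h$ and $T_h$, the vector $z_h$ is the centered feature divided by $T_h$. Also, $p_h$ equals $\langle\theta_h,\phi(s_h,a_h)\rangle$ plus a constant. With $e_h=Q_h-\langle w_h,\phi\rangle$, we obtain
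$$g_h=(N_h+\mu I)u_h-\mu w_h+y_h,\qquad y_h=\mathbb E\big[T_h^{-1}\operatorname{Cov}(\phi,e_h)\big].$$
By Cauchy–Schwarz and (6),
$$|\langle u_h,y_h\rangle|\le\|u_h\|_{N_h}\,\zeta B/\sqrt\tau\le\sqrt\mu\,B\,\|u_h\|_{N_h}.$$
Take the inner product of the formula for $g_h$ with $u_h$, and use $\sqrt\mu\|u_h\|\le\|u_h\|_{N_h+\mu I}$. This yields
$$\|u_h\|^2_{N_h+\mu I}\le\|u_h\|_{N_h+\mu I}\big(\|g_h\|/\sqrt\mu+2\sqrt\mu\,B\big),$$
which proves the lemma. ∎

### C.2 Proof of Lemma 3

Draw $s_h^2,\dots,s_h^n$ from the current policy, and put
$$\Lambda=I+\kappa\sum_{i\ge2}C(s_h^i),\qquad x=\kappa\operatorname{tr}\big(\Lambda^{-1}C(s)\big),\qquad Y=\frac\chi\kappa\,u^\top\Lambda u.$$
Let $\omega=\operatorname{osc}\langle u,\phi(s,\cdot)\rangle$. We have $C(s)\preceq\operatorname{tr}(\Lambda^{-1}C(s))\,\Lambda$, so (1) gives $\omega^2\le xY$. Hence $\omega\le Hx+Y/(4H)$. Treating $x\ge1$ and $x<1$ separately,
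$$\min\{H,\omega\}\le H\min\{1,x\}+\frac Y{4H}\le2H\log(1+x)+\frac Y{4H}.$$

Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$,
$$\log(1+x)\le\log\det(\Lambda+\kappa C(s))-\log\det\Lambda.$$
The right side has mean $b_h(s)/(2H)$. Also $\mathbb E[Y]\le\chi(\|u\|^2/\kappa+n\,u^\top\Sigma_hu)$. Taking expectations proves the lemma. ∎

### C.3 Proof of Theorem 4

**Small gradient.** Suppose $\|g\|\le\mu B$. Lemma 2 gives $\|u_h\|^2_{N_h+\mu I}\le9\mu B^2$. Therefore $\|u_h\|\le3B$ and $\|\theta_h\|\le4B$.

The hot logits $\langle\theta_h,\phi\rangle/U$ lie in $[-\frac12,\frac12]$, so $\pi_{\theta,U}\ge\rho/3$. A variance is the minimum mean squared deviation from a constant, so $\operatorname{Cov}_{\pi_{\theta,U}}(\phi)\succeq C(s)/3$. The hot temperature has probability $\tau/U$, and hence
$$N_h\succeq\frac\tau{3U^2}\Sigma_h=\frac\tau{192B^2}\Sigma_h,\qquad u_h^\top\Sigma_hu_h\le\frac{1728\mu B^4}\tau.$$
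Let $\omega_h(s)=\operatorname{osc}\langle u_h,\phi(s,\cdot)\rangle$. By Lemma 3, (4) and (5), every $s\in\mathcal S_h$ satisfies
$$\min\{H,\omega_h(s)\}\le b_h(s)+\frac1H\Big(\frac\epsilon8+\frac{432\epsilon}{3500}\Big)\le b_h(s)+\frac\epsilon{4H}.\tag{8}$$

Put $\xi=2\tau\ell+\zeta B+\epsilon/(4H)$. We prove by backward induction that
$$W_h\ge V_h^*-(H+1-h)\xi\quad\text{on all of }\mathcal S_h.\tag{9}$$
The case $h=H+1$ is trivial. Assume (9) at step $h+1$ and let $x=(H-h)\xi$, so that $Q_h\ge Q_h^*-x$. Fix $s\in\mathcal S_h$. We bound $W_h(s)-b_h(s)$ in two ways.

First, at either temperature $T$,
$$\langle\theta_h,\phi(s,a_h)\rangle-p_h=T\log\sum_a\rho(a\mid s)e^{\langle\theta_h,\phi(s,a)\rangle/T}\ge\max_a\langle\theta_h,\phi(s,a)\rangle-T\ell.$$
By (6), the oscillation of $Q_h(s,\cdot)-\langle\theta_h,\phi(s,\cdot)\rangle$ is at most $\omega_h(s)+\zeta B$. Therefore
$$W_h(s)-b_h(s)\ge\max_aQ_h(s,a)-\omega_h(s)-\zeta B-2\tau\ell\ge V_h^*(s)-x-\omega_h(s)-\zeta B-2\tau\ell.$$

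Second, $Q_h\ge-x$ and $V_h^*\le H$, so
$$W_h(s)-b_h(s)\ge-x-2\tau\ell\ge V_h^*(s)-x-H-2\tau\ell.$$

Taking the better of the two bounds and applying (8) proves (9).

By (7), $H\xi\le7\epsilon/16$. By symmetry and Proposition 1,
$$\mathbb E[b_h(s_h)]=2H\,\mathbb E[\Delta_h^1]\le\frac{2H}n\mathbb E[\mathcal I_h].$$
It follows that
$$V^*-\frac{7\epsilon}{16}\le\mathbb E[W_1(s_1)]=V(\theta)-\mathbb E[p]+\sum_h\mathbb E[b_h(s_h)]\le F(\theta)+\frac\mu2\|\theta\|^2.$$
The last term is at most $8\mu HB^2\le\epsilon/16$. Thus $V^*-F(\theta)\le\epsilon/2$, and Proposition 1 gives $V^*-V(\theta)\le3\epsilon/4$.

**Large gradient.** Suppose $\|g\|>\mu B$. Lemma 2 gives $\|\theta_h\|\le3B+\|g_h\|/\mu$. Using (7),
$$V^*-F(\theta)\le H+2\tau\ell H+9\mu HB^2+\frac{\|g\|^2}\mu\le3H+\frac{\|g\|^2}\mu\le\frac{4H\|g\|^2}{\mu^2B^2}=\frac{\|g\|^2}c.$$
This completes the proof. ∎

## Appendix D: Analysis of Algorithm 1

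**Lemma 7** (Smoothness and Variance). *For every $\theta$, we have $\|\nabla^2F(\theta)\|\le L$ and $\mathbb E\|\hat g-\nabla F(\theta)\|^2\le\sigma^2$.*

*Proof.* **Moments of the penalty.** For $a\sim\pi$, the variable $\log(\pi(a)/\rho(a))$ is at most $\ell$. It is below $-x$ with probability at most $e^{-x}$. Its first two absolute moments are therefore at most $2\ell$ and $3\ell^2$. Since $\mathbb E[T_h]\le2\tau$ and $\mathbb E[T_h^2]\le2\tau U$,
$$\mathbb E|p|\le4H\tau\ell\le\tfrac14,\qquad\mathbb E[p^2]\le6H^2\tau U\ell^2\le3HB\ell.$$

**Smoothness.** Fix a unit vector $v$. Put $S_h=\langle v_h,z_h\rangle$ and $S=\sum_hS_h$, and let $S'$ be the derivative of $S$ in direction $v$. The $S_h$ are martingale differences with conditional variances at most $\|v_h\|^2/T_h^2$. The sum of these conditional variances is $-S'$. Hence
$$\mathbb E[S^2]\le\tau^{-2},\qquad-\tau^{-2}\le S'\le0,\qquad S^2\le\|z\|^2\le4H/\tau^2.$$

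Let $X\in[0,\bar X]$ be a fixed function of $j$ independent episodes. The second derivative of $\mathbb E_\theta[X]$ in direction $v$ is
$$\mathbb E\Big[X\Big(\sum_iS^i\Big)^2\Big]+\mathbb E\Big[X\sum_iS'^i\Big].$$
The two terms have opposite signs, and each has size at most $j\bar X/\tau^2$. So $V$ contributes at most $H/\tau^2$ to the second derivative of $F$, and the information term contributes at most $2H^2\gamma_n/\tau^2$.

The second derivative of $\mathbb E_\theta[p]$ is $\mathbb E[p(S^2+S')]+\sum_h\mathbb E[T_hS_h^2]$, which has size at most $H/\tau^2+1/\tau$. Adding $\mu\le1$ gives a total of at most $6H^2\gamma_n/\tau^2$.

**Variance.** The vectors $(\hat V^i-p^i)z^i$ are i.i.d., and $\mathbb E(\hat V-p)^2\le7HB\ell$. Their average has variance at most $28H^2B\ell/(n\tau^2)$.

By Proposition 1 and (4), the average bonus in a group is at most $\epsilon/4$. The bonus part of $\hat g$ therefore has squared norm at most $\epsilon^2H/(4\tau^2)$. Twice the sum of these two bounds is at most $8\epsilon B\ell/\tau^2$. ∎

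### Proof of Theorem 5

The step size satisfies $\eta\le1/L$ and $\eta c\le1$. By Lemma 7,
$$\mathbb E\big[F(\theta^{(t+1)})\mid\theta^{(t)}\big]\ge F(\theta^{(t)})+\frac\eta2\|\nabla F(\theta^{(t)})\|^2-\frac{L\eta^2\sigma^2}2.$$
Let $\delta_t=\mathbb E[V^*-F(\theta^{(t)})]-\epsilon/2$. Theorem 4 gives
$$\delta_{t+1}\le(1-\eta c/2)\,\delta_t+L\eta^2\sigma^2/2.$$
Since $F(0)\ge0$, we have $\delta_0\le H$. So for $t\ge t_0$,
$$\delta_t\le He^{-\eta ct/2}+\frac{L\eta\sigma^2}c\le\frac\epsilon8+\frac\epsilon8.$$
Proposition 1 now gives $\mathbb E[V^*-V(\theta^{(t)})]\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon4=\epsilon$.

Finally,
$$nt_0=\mathcal O\Big(\frac{\chi^4n^5H^4B^{13}\gamma_n\ell}{\epsilon^4\tau^8}\log\frac{8H}\epsilon\Big).$$
Substituting $n$ and $\tau$ gives the stated bound. ∎

## Appendix E: Proof of Theorem 6

**The MDP.** Put
$$J=\frac H2-1,\quad K=\frac{(3/2)^J}8,\quad\bar\eta=\frac1{2048D^3H^5},\quad k_0=\big\lceil(D/\bar\eta)^{1/\nu}\big\rceil,\quad\epsilon_0=\frac1{8k_0}.$$
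There is a start state, a chain of $J$ lock states, an absorbing sink and an absorbing goal.

- From the start, either action leads to the first lock state with probability $\epsilon_0$, and to the sink otherwise.
- At a lock state, *quit* leads to the sink. *Advance* leads to the next lock state, or to the goal from the last one.
- The sink pays $1/4$ per step, the goal pays $1$ per step, and all other states pay $0$.

After entering the lock, always advancing earns $J+1$. A policy that advances with probability at most $2/3$ at every lock state earns at most $(2/3)^J(J+1)+J/2\le1+J/2$. Such a policy has suboptimality at least $\epsilon_0$.

We analyze the algorithm in the modified MDP where the goal pays $0$. The two runs can be coupled to agree until the goal is first reached.

**The large bonuses are limited.** For $k\le K$, all bonuses are at most $D\sqrt H$. Split $b_k=b_k'+b_k''$, where $b_k'=\min\{b_k,1/(8H)\}$. A pair has $b_k''>0$ only if it had fewer than $n_0=64D^2H^3$ visits before episode $k$. Each of the at most $2H$ pairs is visited at most $2n_0$ times in such episodes. The total of $b''$ collected in $K$ episodes is therefore at most $256D^3H^5$.

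**The remaining update favors quitting.** Fix a lock state. Let $y_k$ be its advance logit minus its quit logit, $\pi_k$ its probability of advancing, and $q_k$ its probability of being visited. Then $y_{k+1}=m_ky_k+x_k$ with $m_k\in[0,1]$ and
$$x_k=2\eta_kG_k\,\mathbf 1\{\text{visited}\}\,(\mathbf 1\{\text{advance}\}-\pi_k),$$
where $G_k$ is the score plus the bonuses. Define $x_k'$ in the same way, using only $b_k'$. For $k>k_0$ we have $\eta_k\le\bar\eta$, so
$$\sum_{k_0<k\le K}|x_k-x_k'|\le\tfrac14.\tag{10}$$

In the modified MDP, advancing loses at least $1/4$ in reward relative to quitting, under any continuation. It gains at most $1/8$ in truncated bonus. The truncated return lies in $[0,H]$. Conditionally on the past, therefore,
$$\mathbb E[x_k']\le-\tfrac14\eta_kq_k\pi_k(1-\pi_k),\qquad\mathbb E[x_k'^2]\le4\eta_k^2H^2q_k\pi_k(1-\pi_k).$$

Take $\lambda=1/(16H^2\bar\eta)$. For $k>k_0$ we have $|\lambda x_k'|\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ then shows that $e^{\lambda x_k'}$ has conditional mean at most $1$. By the maximal inequality for nonnegative supermartingales, for each $j>k_0$,
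$$\Pr\Big\{\exists k:\ \sum_{t=j}^kx_t'\ge\tfrac14\Big\}\le e^{-\lambda/4}\le e^{-32H^3}.$$
A union bound over $j\le K$ and the lock states shows that, with probability at least $7/8$, none of these events occurs.

**Conclusion.** With probability at least $7/8$, the lock is not entered in the first $k_0$ episodes. In that case $y_k=0$ for $k\le k_0+1$.

Suppose both events hold and $y_k>0$ for some $k\le K$. Let $j<k$ be the last index with $y_j\le0$. Then $j>k_0$, and (10) gives
$$y_k\le\sum_{t=j}^{k-1}x_t<\tfrac12.$$
So every advance probability stays below $2/3$ through episode $K$.

The probability that some episode $k\le K$ has such a policy and nevertheless reaches the goal is at most $K(2/3)^J=1/8$. Hence, with probability at least $5/8$, the two runs agree through episode $K$, and every policy played has suboptimality at least $\epsilon_0$. ∎
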